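# Quadratic Control Lyapunov Functions for Bilinear Systems of Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Tibken, Lehn and Hofer studied the existence of a quadratic control Lyapunov function for planar bilinear systems with one input and a controllable linear part. We give necessary and sufficient conditions for all single input systems of any dimension. We also extend their theorem for the positive definite case to any number of linearly independent input vectors, assuming a stabilizable linear part.

We then show that the obstruction persists on bounded regions. Suppose that a single input system has a stabilizable linear part with an eigenvalue in the open right half plane, and that its bilinear matrix has an eigenvalue off the imaginary axis. Then every ellipsoid certified by a quadratic function, or by a continuous family of such functions, obeys an explicit eigenvalue bound in the direction of the input vector. The constant in this bound is optimal for every controllable linear part of dimension at least two.

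## 1 Introduction

We consider the bilinear system

$$\dot x=Ax+\sum_{i=1}^m(N_ix+b_i)u_i,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m .\tag{1}$$

For a positive definite form (homogeneous polynomial) $V$ put

$$Y(x)=\nabla V(x)^TAx,\qquad q_i(x)=\nabla V(x)^TN_ix,\qquad l_i(x)=\nabla V(x)^Tb_i .$$

The index is dropped when $m=1$. The form $V$ is a control Lyapunov function (CLF) if

$$Y(x)<0\quad\text{on}\quad M:=\{x\ne0\mid q_i(x)+l_i(x)=0,\ i=1,\dots,m\}.\tag{2}$$

A stabilizing control law can then be computed from Sontag's formula [2]. For $V=x^TPx$ we have $Y=x^T(A^TP+PA)x$, $q_i=x^T(N_i^TP+PN_i)x$ and $l_i=2b_i^TPx$.

Tibken, Lehn and Hofer [1] analysed (2) for quadratic $V$, $n=2$, $m=1$ and controllable $(A,b)$. Their theorem concerns positive definite $q$ and says that, apart from one exceptional case, $A$ must be Hurwitz. Hanna, Hoischen, Hirche and Lederer [3] treated $m=1$, $b=0$ in every dimension, where a quadratic CLF exists exactly if some $A+uN$ is Hurwitz.

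For a fixed pair of inhomogeneous quadratic functions, the sign of one on the zero set of the other is studied in [4, 5]. In (2), however, the inequality is strict, the origin is removed and $P$ is unknown. On bounded regions, matrix inequalities give sufficient conditions for stabilization in an ellipsoid; see Khlebnikov [6] and, in discrete time, [7].

We prove three results.

- Sections 2 and 3 settle the existence of a quadratic CLF for $m=1$, $b\neq0$ and every $n$, without controllability. If $(A,b)$ is stabilizable and $e^{Nt}$ is unbounded on $\mathbb R$, forms of higher degree give no further systems.
- Section 4 extends the theorem of [1] to all $n$ and $m$, for a stabilizable linear part with independent $b_i$.
- Sections 5 and 6 give the bound on certified ellipsoids described in the abstract and prove its optimality. The bound does not depend on the control law.

A flow diagram and two examples follow. We use three standard facts, with $B=(b_1,\dots,b_m)$.

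- *Finsler's theorem* [8]. Let $F,G$ be symmetric. Then $x^TFx<0$ for all $x\neq0$ with $x^TGx=0$ if and only if $F\prec\mu G$ for some real $\mu$.
- *Hautus test.* $(A,B)$ is stabilizable if and only if $B^T$ is injective on $\ker(A^T-\lambda I)\subset\mathbb C^n$ whenever $\operatorname{Re}\lambda\ge0$.
- $(A,B)$ is stabilizable if and only if $AQ+QA^T\prec BB^T$ for some $Q\succ0$.

## 2 Necessary Conditions

Let $m=1$ and $b\ne0$, and let a positive definite form $V$ of degree $d$ be a CLF. Then $d$ is even, $Y$ and $q$ are homogeneous of degree $d$, and $l$ is homogeneous of degree $d-1$. Euler's identity gives $l(b)=dV(b)>0$, so $l\not\equiv0$.

**The case $q\equiv0$.** Here $V(e^{Nt}x)$ is constant, so $e^{Nt}$ is bounded on $\mathbb R$. If $V=x^TPx$, then $M=\{x\neq0\mid b^TPx=0\}$. Finsler's theorem gives $A^TP+PA\prec\mu Pbb^TP$, and we may take $\mu>0$. Hence $Q=(\mu P)^{-1}$ solves

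$$Q\succ0,\qquad NQ+QN^T=0,\qquad AQ+QA^T\prec bb^T.\tag{3}$$

**The case $q\not\equiv0$.** Since $q(tx)+l(tx)=t^{d-1}(tq(x)+l(x))$, we have

$$q(x)l(x)\ne0\quad\Longrightarrow\quad-\frac{l(x)}{q(x)}\,x\in M\quad\Longrightarrow\quad Y(x)<0.\tag{4}$$

Such points are dense, so $Y\le0$ everywhere. (For $d=2$ this step also follows from the S-lemma with equality [4].)

Consequently $e^{At}$ is bounded for $t\ge0$. We can split $\mathbb R^n=E_c\oplus E_s$ so that

$$A=\begin{pmatrix}A_c&0\\0&A_s\end{pmatrix},\qquad N=\begin{pmatrix}N_c&*\\ *&*\end{pmatrix},\qquad b=\begin{pmatrix}b_c\\b_s\end{pmatrix},\tag{5}$$

where $A_s$ is Hurwitz and $A_c$ is diagonalizable over $\mathbb C$ with spectrum on the imaginary axis. If $E_c=\{0\}$, then $A$ is Hurwitz. Assume $E_c\neq\{0\}$.

Choose $t_k\to\infty$ with $e^{A_ct_k}\to I$. Then $e^{At_k}(x+y)\to x$ for $x\in E_c$ and $y\in E_s$. As $V$ does not increase along $e^{At}$, two conclusions follow. First, $V(e^{At}x)$ is constant, so $Y=0$ on $E_c$. Second, $V(x)\le V(x+y)$, so $\nabla V(x)$ annihilates $E_s$. With $V_c=V|_{E_c}$ we obtain

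$$q(x)=\nabla V_c(x)^TN_cx,\qquad l(x)=\nabla V_c(x)^Tb_c\qquad(x\in E_c).$$

At each nonzero point of $E_c$ exactly one of $q$ and $l$ vanishes: at least one by (4), and at most one by (2). There are two possibilities.

1. If $b_c=0$, then $q$ has no zero on $E_c\setminus\{0\}$. For $d=2$ it is therefore definite on $E_c$.
2. If $b_c\ne0$, then $l(b_c)>0$. The polynomial $ql$ vanishes on $E_c$, so $q$ does. Thus the odd function $l$ has no zero on $E_c\setminus\{0\}$, and this set is disconnected. Hence $\dim E_c=1$, and $q=dN_cV_c$ on $E_c$ gives $N_c=0$.

## 3 Sufficient Conditions

If $A$ is Hurwitz, any quadratic Lyapunov function of $A$ is a CLF. If $Q$ solves (3), then $P=Q^{-1}$ gives $q\equiv0$ and $Y(x)<(b^TPx)^2$ for $x\neq0$, so (2) holds.

In the remaining cases take $P=\operatorname{diag}(P_c,P_s)\succ0$ with

$$A_c^TP_c+P_cA_c=0,\qquad A_s^TP_s+P_sA_s\prec0.\tag{6}$$

Then $Y<0$ outside $E_c$, and (2) says that $M$ misses $E_c$. On $E_c$,

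$$q(x)+l(x)=x^T(N_c^TP_c+P_cN_c)x+2b_c^TP_cx .$$

This vanishes only at the origin if $b_c=0$ and the quadratic term is definite. The same is true if $\dim E_c=1$, $N_c=0$ and $b_c\ne0$, where $A_c=0$ and we take $P_c=1$. Together with Section 2, this proves our first result.

**Theorem 1.** *Let $m=1$ and $b\ne0$. System (1) has a quadratic CLF if and only if at least one of the following holds.*

- **(A)** *$A$ is Hurwitz.*
- **(B)** *Zero is a simple eigenvalue of $A$, all other eigenvalues have negative real part, and the right and left null vectors $v,w$ of $A$ satisfy $w^TNv=0$ and $w^Tb\ne0$.*
- **(C)** *$e^{At}$ is bounded for $t\geq0$, in (5) we have $E_c\neq\{0\}$ and $b_c=0$, and there is $P_c\succ0$ such that $A_c^TP_c+P_cA_c=0$ and $N_c^TP_c+P_cN_c$ is definite.*
- **(D)** *The linear matrix inequality (3) has a solution.*

*If $(A,b)$ is stabilizable and $e^{Nt}$ is unbounded on $\mathbb R$, then a positive definite form of some degree is a CLF if and only if (A) or (B) holds.*

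The last assertion uses that $E_c\neq\{0\}$ and $b_c=0$ contradict stabilizability.

## 4 Several Inputs

Let $B$ have rank $m$, let $(A,B)$ be stabilizable, and let $V=x^TPx$. Write $q=(q_1,\dots,q_m)$ and $l=(l_1,\dots,l_m)$. For $m=1$, definiteness of $q$ is equivalent to

$$q(x)\neq0\quad\text{for all }x\ne0.\tag{7}$$

We use (7) as the hypothesis for general $m$. It holds in particular if some linear combination of the $q_i$ is positive definite.

**Necessity.** Suppose that (2) and (7) hold. The derivative of $q+l$ at the origin is the surjective map $l$. By the implicit function theorem, each nonzero $y\in\ker l$ is tangent at the origin to a curve in $M\cup\{0\}$. Hence $Y\le0$ on $\ker l$.

Assume that an eigenvalue $\lambda$ of $A$ with $\operatorname{Re}\lambda\ge0$ has geometric multiplicity at least $m$. By the Hautus test, $B^T$ maps $\ker(A^T-\lambda I)$ bijectively onto $\mathbb C^m$. For $\eta\in\mathbb R^m$ take $w$ in this kernel with $2B^Tw=\eta$, and write $z=P^{-1}w=x+iy$ with $x,y$ real. Then $l(x)=\eta$, $l(y)=0$ and

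$$Y(x)+Y(y)=z^*(A^TP+PA)z=2\operatorname{Re}\lambda\;z^*Pz\ge0 .$$

Thus $x=L\eta$ defines a real linear map with $l(L\eta)=\eta$ and $Y(L\eta)\ge0$.

We now use the degree argument that produces idempotents of real algebras (compare Kaplan and Yorke [9]). By (7), the maps $\eta\mapsto q(L\eta)+t\eta$, $0\le t\le1$, have no zero on a large sphere about the origin. They therefore have the same degree on the enclosed ball.

For $t=0$ this degree is even, because the preimages of a small nonzero regular value come in pairs $\pm\eta$. For $t=1$ the origin is an isolated zero of index one, so there is another zero $\eta$. Then $L\eta\in M$ and $Y(L\eta)\ge0$, contradicting (2).

**Sufficiency.** Suppose that all eigenvalues with $\operatorname{Re}\lambda\ge0$ have geometric multiplicity less than $m$. For each of them, $\Gamma^TB^T$ is injective on $\ker(A^T-\lambda I)$ for all real $m\times(m-1)$ matrices $\Gamma$ outside a proper algebraic set. An invertible linear change of inputs does not alter $M$. We may therefore assume that $(A,(b_2,\dots,b_m))$ is stabilizable. For $m=1$ this means that $A$ is Hurwitz.

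There is then $P\succ0$ with $Y(x)<\frac14\sum_{i\ge2}l_i(x)^2$ for $x\ne0$. By compactness of the unit sphere there is $\delta>0$ such that $Y(x)<0$ whenever $x\neq0$ and $|l_i(x)|\le\delta|x|$ for all $i\ge2$.

For $N_1$ near $I$ we have $q_1(x)\ge x^TPx$. Hence $M$ lies in the fixed bounded set $\{x^TPx\le|l_1(x)|\}$. If $N_2,\dots,N_m$ are small, then $|l_i(x)|=|q_i(x)|\le\delta|x|$ on $M$ for $i\ge2$, and (2) follows. We have proved (i)⇒(ii)⇒(iii) in the next theorem, and (iii)⇒(i) is immediate.

**Theorem 2.** *Let $B$ have rank $m$ and let $(A,B)$ be stabilizable. The following are equivalent.*

- **(i)** *For some $N_1,\dots,N_m$, system (1) has a quadratic CLF satisfying (7).*
- **(ii)** *Every eigenvalue of $A$ in the closed right half plane has geometric multiplicity less than $m$.*
- **(iii)** *For a nonempty open set of tuples $(N_1,\dots,N_m)$, system (1) has a quadratic CLF for which a linear combination of the $q_i$ is positive definite.*

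For $m=1$, condition (ii) says that $A$ is Hurwitz, which is the conclusion of the theorem of [1].

Theorem 2 also shows that the exceptional case admitted in [1, Section 3] does not occur. In the notation used there, this case is $a_0=0$, $N_p\succ0$, $p_1>0$. Then $Y$ vanishes on the $x_1$-axis, and $M$ meets this axis at $x_1=-2p_1/(N_p)_{11}$. This is the one point of the conic that the rational parametrization in [1] omits.

## 5 Bounded Regions

We return to $m=1$. When no global quadratic CLF exists, one may try to choose a different $P$ for each bounded region. One may also let $P$ vary with the level, as in Korobov's method [10]. The following definition covers both approaches.

Let $P(r)\succ0$ be continuous for $0<r\le1$, and put $\mathcal E(r)=\{x\mid x^TP(r)x\le1\}$. For each $r$, form $Y,q,l,M$ from the quadratic function $x^TP(r)x$. We call $\mathcal E(1)$ a **certified ellipsoid** if

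$$\lim_{r\to0}\operatorname{diam}\mathcal E(r)=0\qquad\text{and}\qquad Y<0\ \text{ on }M\cap\partial\mathcal E(r)\ \text{ for every }r .$$

The second condition holds whenever some control law makes the vector field point strictly into every $\mathcal E(r)$. A single quadratic function corresponds to $P(r)=P/r^2$.

Assume that $(A,b)$ is stabilizable and that $A$ has an eigenvalue with positive real part. Summing over the eigenvalues $\lambda$ of $A$ with multiplicity, put

$$\Lambda_\pm=\sum_\lambda\max(\pm\operatorname{Re}\lambda,0),\qquad\kappa=\max\Big(1,\frac{\Lambda_-}{\Lambda_+}\Big),\qquad c(\kappa)=\kappa+\sqrt{\kappa^2+\kappa}.$$

Let $\nu(N)$ be the largest absolute value of the real part of an eigenvalue of $N$. We fix a certified ellipsoid and proceed in four steps.

**Step 1: $|l|-|q|$ has constant sign where $Y\geq0$.** Let $Z(r)=\{x\in\partial\mathcal E(r)\mid Y(x)\ge0\}$. This set is symmetric and misses $M$. Since $q$ is even and $l$ is odd, the even function $|l|-|q|$ has no zero on $Z(r)$.

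Use coordinates with $P(r)=I$. The symmetric matrix of $Y$ has a unit eigenvector $e$ with positive eigenvalue, since otherwise $e^{At}$ would be bounded for $t\ge0$. If $x\in Z(r)$ and $e^Tx\ge0$, then $(x+te)/|x+te|$ lies in $Z(r)$ for $t\ge0$ and tends to $e$. Hence $|l|-|q|$ has one sign on all of $Z(r)$.

This sign can be read off at a point with $Y>0$. After rescaling, that point lies in $Z(r')$ for $r'$ near $r$. So the sign is locally constant in $r$, and therefore constant.

**Step 2: the sign is positive.** Suppose that it is negative. Work in the original coordinates and put $Q(r)=P(r)^{-1}$. If $y\neq0$ and $(A^Ty)^TQ(r)y\ge0$, then a positive multiple $x$ of $Q(r)y$ lies in $Z(r)$. Thus

$$|y^Tb|<|y^TNx|\le|y|\,\|N\|\operatorname{diam}\mathcal E(r).\tag{8}$$

Let $W$ be spanned by the real and imaginary parts of an eigenvector of $A^T$ whose eigenvalue $\lambda$ has positive real part. The space $W$ is $A^T$-invariant, and by the Hautus test it is not orthogonal to $b$. Restrict the bilinear forms $Q(r)$ to $W$ and scale them to norm one. Along some sequence $r_k\to0$ they converge to a nonzero positive semidefinite form $Q_0$.

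For some $t_0>0$, the map $e^{A^Tt_0}$ acts on $W$ as multiplication by $e^{t_0\operatorname{Re}\lambda}>1$. So $Q_0(y,y)$ has a positive derivative somewhere along a solution of $\dot y=A^Ty$ in $W$. This gives $y\in W$ with $Q_0(A^Ty,y)>0$, and after a small perturbation also $y^Tb\ne0$. This fixed $y$ satisfies (8) for all small $r_k$, which is impossible.

From now on use coordinates with $P(1)=I$. Put $S=\frac12(A+A^T)$ and $h(x)=x^TNx$. By Steps 1 and 2 and homogeneity,

$$|h(x)|<|b^Tx|\,|x|\qquad\text{whenever }x\ne0\text{ and }x^TSx\ge0.\tag{9}$$

**Step 3: the cone in (9) cannot be narrow.** By (9), $S$ is negative definite on $b^\perp$. It therefore has one positive eigenvalue $\sigma$, with unit eigenvector $e$, and negative eigenvalues $-\delta_2,\dots,-\delta_n$. Choose the sign of $e$ so that $b^Te>0$.

Let $(v_j)$ be an orthonormal basis of the unstable invariant subspace of $A$. Since $S\preceq\sigma ee^T$, we get $\Lambda_+=\sum_jv_j^TSv_j\le\sigma$. From $\operatorname{tr}S=\Lambda_+-\Lambda_-$ it follows that

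$$\sum_j\delta_j=\sigma+\Lambda_--\Lambda_+\le\kappa\sigma .$$

Put $\tau=\kappa^{-1/2}\le1$. For every unit vector $f\perp e$ we conclude that

$$(z_1e+z_2f)^TS(z_1e+z_2f)\ge0\qquad\text{if }|z_2|\le\tau|z_1|.\tag{10}$$

The aperture $\tau$ depends only on the spectrum of $A$, however badly conditioned $P(1)$ may be.

**Step 4: extrapolation from the cone.** This step follows the classical proof of Chebyshev's extremal property. Put $\rho=\sqrt{1+\tau^2}$, so that $c=c(\kappa)=(1+\rho)/\tau^2$. We show that $|h(z)|<c|b|$ for every unit vector $z$.

If $z^TSz\ge0$, this follows from (9). Otherwise (10) gives $z=z_1e+z_2f$ with a unit vector $f\perp e$, where $\omega=z_2/\tau$ satisfies $|\omega|>|z_1|$. Every quadratic form $h$ satisfies

$$h(z)=-(\omega^2-z_1^2)\,h(e)+\tfrac12(\omega^2+z_1\omega)\,h(e+\tau f)+\tfrac12(\omega^2-z_1\omega)\,h(e-\tau f),$$

and here $\omega^2-z_1^2$ and $\omega^2\pm z_1\omega$ are positive.

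Write $b_e=b^Te$ and $b_f=b^Tf$. By (9) and (10), $b^Tx$ has no zero on the segment joining $e-\tau f$ to $e+\tau f$, so it is positive there. Thus (9) gives $|h(e)|<b_e$ and $|h(e\pm\tau f)|<\rho(b_e\pm\tau b_f)$. Substitution and the Cauchy–Schwarz inequality yield

$$|h(z)|<b_e(cz_2^2-z_1^2)+b_f\rho z_1z_2\le|b|\sqrt{c^2z_2^4+z_1^4+(\rho^2-2c)z_1^2z_2^2}\le c|b|,$$

where the last step uses $\rho^2\le2\le2c$.

The real part of an eigenvalue of $N$ equals $\frac12v^*(N+N^T)v$ for a complex unit eigenvector $v$. Hence $\nu(N)\le\max_{|z|=1}|h(z)|<c|b|$. In the original coordinates this reads as follows.

**Theorem 3.** *Let $m=1$, let $(A,b)$ be stabilizable, and let $A$ have an eigenvalue with positive real part. Every certified ellipsoid $\{x^TPx\le1\}$ satisfies $\nu(N)<c(\kappa)\sqrt{b^TPb}$. In particular, if it contains the point $sb$, then*

$$|s|\,\nu(N)<\kappa+\sqrt{\kappa^2+\kappa}.\tag{11}$$

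*If $\operatorname{tr}A\ge0$, the right-hand side is $1+\sqrt2$ in every dimension.*

Since $\nu(N)>0$ makes $e^{Nt}$ unbounded on $\mathbb R$, Theorems 1 and 3 combine to give a dichotomy.

**Corollary.** *Let $m=1$, $b\neq0$ and $\nu(N)>0$. Let $(A,b)$ be stabilizable, and let $A$ have no eigenvalue on the imaginary axis. If $A$ is Hurwitz, a global quadratic CLF exists. Otherwise no positive definite form of any degree is a CLF, and no certified ellipsoid contains the point $c(\kappa)b/\nu(N)$.*

## 6 Optimality of the Bound

Let $n\ge2$, let $(A,b)$ be controllable, and let $\Lambda_+>0$. We first construct $Q=P^{-1}\succ0$, a nonzero multiple $\beta$ of $b$ and a vector $g\neq0$ with

$$AQ+QA^T\prec\beta\beta^T-gg^T.\tag{12}$$

Writing $|x|_P^2=x^TPx$, we require that

$$k=\frac{|g|_P^2}{|\beta|_P^2}\qquad\text{and}\qquad\theta=\frac{|\beta^TPg|}{|\beta|_P|g|_P}$$

be arbitrarily close to $\kappa$ and $0$, respectively. These requirements do not depend on the coordinates.

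**The case $\kappa>1$.** For small $\varepsilon>0$ write $\tilde A=A+\varepsilon I=\operatorname{diag}(A_+,A_-)$, where $-A_+$ and $A_-$ are Hurwitz. Split $b=b_++b_-$ accordingly. By controllability, the equations

$$A_\pm Q_\pm+Q_\pm A_\pm^T=\pm b_\pm b_\pm^T$$

on the two subspaces have solutions $Q_\pm\succ0$. Multiplying by $Q_\pm^{-1}$ and taking traces gives $b_\pm^TQ_\pm^{-1}b_\pm=2\Lambda_\pm(\tilde A)$. For $\gamma>1$ put

$$Q=\operatorname{diag}(Q_+,\gamma^2Q_-),\qquad\beta=\frac{\gamma b}{\sqrt{\gamma^2-1}},\qquad g=\frac{b_++\gamma^2b_-}{\sqrt{\gamma^2-1}} .$$

Then

$$\tilde AQ+Q\tilde A^T=b_+b_+^T-\gamma^2b_-b_-^T=\beta\beta^T-gg^T,$$

which implies (12). The vectors $b_+$ and $\gamma b_-$ are $P$-orthogonal with squared lengths $2\Lambda_\pm(\tilde A)$. Both $|\beta-b_+|_P$ and $|g-\gamma b_-|_P$ tend to zero as $\gamma\to\infty$. So $(k,\theta)$ is close to $(\kappa,0)$ for small $\varepsilon$ and large $\gamma$.

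**The case $\kappa=1$.** Let $J_{ij}=1$ if $j-i$ is positive and odd, and $J_{ij}=0$ otherwise. Let $v_1$ and $v_2$ be the indicator vectors of the odd and the even indices. Then

$$J+J^T=v_1v_2^T+v_2v_1^T=p_+p_+^T-p_-p_-^T,\qquad p_\pm=\sqrt{\tfrac{|v_1||v_2|}{2}}\Big(\frac{v_1}{|v_1|}\pm\frac{v_2}{|v_2|}\Big).$$

The vectors $p_\pm$ are orthogonal and of equal length. The pair $(J,p_+)$ is controllable, since $J$ is strictly upper triangular with nonzero superdiagonal and the last entry of $p_+$ is nonzero. Choose $Q_1\succ0$ with $JQ_1+Q_1J^T\prec p_+p_+^T$. For $\varepsilon>0$ and $Q=I+\varepsilon Q_1$,

$$JQ+QJ^T\prec(1+\varepsilon)p_+p_+^T-p_-p_-^T.\tag{13}$$

By pole placement there is a row vector $F_\gamma$ such that $J+p_+F_\gamma$ has the characteristic polynomial of $A/\gamma$. This polynomial tends to that of $J$ as $\gamma\to\infty$, so $F_\gamma\to0$. For large $\gamma$, inequality (13) therefore holds with $J+p_+F_\gamma$ in place of $J$.

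Controllable single input pairs with the same characteristic polynomial are similar. In suitable coordinates we thus have $A=\gamma(J+p_+F_\gamma)$ and $b=p_+$. Then (12) holds with $\beta=\sqrt{\gamma(1+\varepsilon)}\,p_+$ and $g=\sqrt\gamma\,p_-$, and $(k,\theta)\to(1,0)$ as $\varepsilon\to0$.

**Construction of $N$.** Given (12), use coordinates with $P=I$ and put

$$a=\frac b{|b|},\qquad f=\frac g{|g|},\qquad\xi=a^Tx,\qquad\eta=f^Tx,\qquad R=\sqrt{\xi^2+\eta^2}\le\sqrt{1+\theta}\,|x| .$$

Let $0<|x|\le1$ and $Y(x)\ge0$. By (12), $k\eta^2<\xi^2$, so $\xi\neq0$ and

$$R-|\xi|\le\big(\sqrt{1+1/k}-1\big)|\xi|=\frac{|\xi|}{c(k)}.$$

Multiplying by $c(k)(R+|\xi|)$ gives $c(k)\eta^2\le|\xi|R+\xi^2$. Together with $\xi^2\le|\xi|R$, this shows $|c(k)\eta^2-\xi^2|\le|\xi|R$.

For $0<\alpha<(1+\theta)^{-1/2}$ define

$$N=\alpha|b|\big(c(k)ff^T-aa^T\big).$$

Then $|x^TNx|<|b||\xi|=|b^Tx|$, so $x\notin M$. Hence the unit ball is certified by $P(r)=I/r^2$. It contains $sb$ for $s=1/|b|$. Since $N$ is symmetric,

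$$s\,\nu(N)\ge s\,f^TNf=\alpha\big(c(k)-\theta^2\big),$$

and this can be made arbitrarily close to $c(\kappa)$. With Theorem 3 we obtain the exact value of the constant.

**Theorem 4.** *Let $m=1$ and $n\ge2$, let $(A,b)$ be controllable, and let $A$ have an eigenvalue with positive real part. The supremum of $|s|\,\nu(N)$, over all $N$ and all points $sb$ of ellipsoids certified for $(A,N,b)$, equals $\kappa+\sqrt{\kappa^2+\kappa}$. It is unchanged if only single quadratic functions are allowed.*

## 7 Flow Diagram

For one input, Theorems 1 and 3 give the following procedure. The first branch is the known homogeneous case [3], which follows from Finsler's theorem.

```
b = 0 ?                --yes-->  a quadratic CLF exists iff
  | no                           some A + uN is Hurwitz
A Hurwitz ?            --yes-->  solve A^T P + P A = -I
  | no
(B) or (C) holds ?     --yes-->  P = diag(Pc, Ps) as in Section 3
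  | no
(3) has a solution ?   --yes-->  P = Q^(-1)
  | no
no global quadratic CLF exists
  |
(A,b) stabilizable and some
eigenvalue of A has    --yes-->  every certified ellipsoid obeys (11)
positive real part ?
```

For a stabilizable pair $(A,b)$, case (C) cannot occur. If also $\nu(N)>0$, then (3) has no solution, and only the explicit tests (A) and (B) remain.

## 8 Examples

**A marginally stable system.** Let $N=(n_{ij})$ have nonzero trace, and let

$$A=\begin{pmatrix}0&1&0\\0&0&1\\0&-1&-2\end{pmatrix},\qquad b=\begin{pmatrix}0\\0\\1\end{pmatrix}.$$

1. The pair $(A,b)$ is controllable, and the eigenvalues of $A$ are $0,-1,-1$.
2. The null vectors are $v=(1,0,0)^T$ and $w=(1,2,1)^T$. Hence (B) reads $n_{11}+2n_{21}+n_{31}=0$.
3. If this equation holds, (6) yields the CLF
$$V=(x_1+2x_2+x_3)^2+3x_2^2+2x_2x_3+x_3^2 .$$
Indeed $Y=-2(x_2^2+x_3^2)$, and $q+l=2x_1$ on the $x_1$-axis.
4. If it fails, Theorem 1 excludes positive definite forms of every degree.

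**An unstable system.** Consider

$$\dot x_1=-x_1+(x_1+1)u,\qquad\dot x_2=x_2+u .$$

Here $\kappa=\nu(N)=1$. By the Corollary, no positive definite form is a CLF, and no certified ellipsoid contains $(1+\sqrt2)(1,1)^T$.

Nevertheless, $u=-2x_2$ gives $\dot x_2=-x_2$ and $\dot x_1=-(1+2x_2)x_1-2x_2$, a variant of the example in [11]. All solutions tend to zero because $x_2$ decays exponentially, and the linearization is Hurwitz. The closed loop is therefore globally asymptotically stable. Thus (11) is a limitation of the Lyapunov functions used, and it need not limit the achievable region of attraction.

## 9 Conclusions

The existence criteria of [1] and [3] for one input cover the planar case and the case $b=0$. Theorem 1 covers all remaining single input systems by two explicit tests and two tests by linear matrix inequalities. Theorem 2 identifies the stability requirement of [1] as the case $m=1$ of a bound on geometric multiplicities. It does not decide existence for prescribed $N_1,\dots,N_m$ when $m\ge2$.

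Regional methods such as [6] construct ellipsoids and so give lower bounds on what can be certified. Theorem 3 gives an upper bound along $b$ for every design whose level sets form a continuous family of centred ellipsoids. It requires one input, a stabilizable linear part and $\Lambda_+>0$, and it is informative when $\nu(N)>0$. By Theorem 4, its constant cannot be lowered for any controllable linear part with $n\ge2$.
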